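# Sharp Limits on Guarantees for Value Preserving State-Action Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Abel et al. (2020) give a necessary condition and a sufficient condition for a state abstraction and a set of $\phi$-relative options to represent a near-optimal policy in a finite MDP. The two differ by a factor $1/(1-\gamma)$. Assuming $\mathrm P\ne\mathrm{NP}$, we determine exactly how far a polynomial-time condition can narrow this gap for deterministic abstract policies. With three or more options per abstract state, it cannot be narrowed at all. With two options, each having at most $b$ exits from any starting state, the optimal gap is $1/((1-\gamma)(1+\gamma/b))$, and a new condition based on 2-SAT attains it. For stochastic abstract policies, $1/(1-\gamma)$ is optimal when the numbers of options and exits are unrestricted.

We also consider hierarchies that satisfy the two assumptions of Abel et al. on the values of policies at each level, with tolerances $\kappa,\ell>0$ and first-level loss at most $\ell$. The worst-case loss at depth $n$ is $n\ell+n(n-1)\kappa$, so the published bound $n(\kappa+\ell)$ fails from depth three on. Changing one assumption restores a linear rate, whose constant we determine.

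## 1 INTRODUCTION

An agent that sees only abstract states and acts only through options may be unable to express any good policy. Before giving it such an abstraction, a designer would like to check that this has not happened.

Abel et al. (2020) provide such a check. If every abstract state has an option that is $\varepsilon$-optimal in $Q$-value, then some abstract policy loses at most $\varepsilon/(1-\gamma)$. Conversely, a loss of $\varepsilon$ is impossible without such options. The check therefore locates the loss only up to a factor of the horizon, which is 100 at $\gamma=0.99$.

Examples that attain both ends of this range would show only that this particular check is imprecise. A better one might compare neighboring options, or solve a convex program over the whole MDP. This leads to our question:

*How close can efficiently checkable necessary and sufficient conditions for value preservation come to each other?*

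We answer it exactly for deterministic abstract policies in finite MDPs, assuming $\mathrm P\neq\mathrm{NP}$ (Theorem 1). Once three options per abstract state are allowed, the existing check is optimal, including its constant. With two options and boundedly many exits there is a strictly better check, and that one is optimal. Both lower bounds hold in goal-based MDPs with two primitive actions. Allowing stochastic abstract policies does not remove the barrier when options and exits are numerous (Theorem 2).

We then ask the same question of the guarantee for hierarchies. Reading each level's value function as the value of the policy being evaluated, we show that the published linear dependence on depth is incorrect. We give the exact quadratic worst case (Theorem 3) and an amended assumption with an exact linear one (Theorem 4).

### 1.1 Background

Let $(\mathcal S,\mathcal A,R,T,\gamma)$ be a finite MDP with optimal value function $V^*$. A state abstraction $\phi$ partitions $\mathcal S$ into abstract states, which we denote by $z$. The next two definitions are those of Abel et al. (2020).

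**Definition 1** ($\phi$-Relative Option): *A $\phi$-relative option belongs to one abstract state $z$. It may start anywhere in $z$, follows a Markov policy, and stops on leaving $z$. Each $z$ has a nonempty finite set $\mathcal O_z$ of options, and $\mathcal O_\phi$ is the union of these sets.*

**Definition 2** (Value Loss): *An abstract policy $\pi$ picks one option $\pi(z)\in\mathcal O_z$ for each $z$. With $V^\pi$ its value in the ground MDP,*
$$L(\phi,\mathcal O_\phi)=\min_\pi\|V^*-V^\pi\|_\infty .$$

We abbreviate the loss by $L$. For an option $o$ started at $s$, let $R_o(s)$ be its expected discounted reward. Let $P_o(s,s')=\mathbb E[\gamma^\tau\mathbb 1\{o\text{ stops at }s'\}]$, where $\tau$ is its duration (Sutton et al., 1999). Its *regret* is
$$\Delta(s,o)=V^*(s)-R_o(s)-\sum_{s'}P_o(s,s')V^*(s')\ \ge 0 .$$
The similar-$Q^*$ class of Abel et al. with parameter $\varepsilon_Q$ consists of the pairs $(\phi,\mathcal O_\phi)$ for which $\varepsilon_1\le\varepsilon_Q$, where
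$$\varepsilon_1=\max_z\ \min_{o\in\mathcal O_z}\ \max_{s\in z}\ \Delta(s,o).$$

In a *goal-based* MDP, the only reward is 1 at a goal, where the episode ends. Each goal is its own abstract state.

## 2 RELATED WORK

**Value Loss Bounds.** Hauskrecht et al. (1998) and Parr (1998) bound the loss of region-based macro-actions by a local error times the horizon. The former also observe that $\gamma$ can be replaced by a discount per macro-action, as we do below. The closest work to ours is Abel et al. (2020). Lobel and Parr (2024) tighten its bound for options with similar models, and Cipollone et al. (2025) give guarantees for options that realize a given abstract MDP. These works analyze particular conditions. Our lower bounds apply to all polynomial-time conditions.

**Hardness of Planning.** An abstract policy is a memoryless policy in a partially observable problem. Optimizing such policies from a given start is NP-hard in the deterministic case (Littman, 1994) and in the stochastic case (Vlassis et al., 2012). In the deterministic case the value has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ (Lusena et al., 2001). These results do not determine the approximability of $L$, which compares with $V^*$ at every state. Indeed, $L=0$ is easy to decide, and $L$ has a constant-factor approximation for fixed $\gamma$. Jinnai et al. (2019) prove hardness for the different task of choosing options to speed up planning.

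**Promise Constraint Satisfaction.** Our two-option lower bound uses the long code (Bellare et al., 1998). It decodes each code table to a small set of labels, a method due to Austrin et al. (2017) and developed by Brakensiek and Guruswami (2021). Brandts et al. (2021) show that such thresholds can depend on the domain size. What is new in our reduction is the Markov chain that forces a small set to exist, at a cost that exactly matches our algorithm.

**Hierarchical Abstraction.** Abel et al. (2020) prove their depth-$n$ bound for two levels and state that induction extends it. We know of no earlier correction. Liu and Jing (2026) study a different source of loss in hierarchies, namely commitment to a subtask until it ends.

## 3 ANALYSIS: CHECKABLE CONDITIONS

An *instance* is an MDP together with $\phi$ and $\mathcal O_\phi$, all given as explicit tables of rationals. Three parameters govern the answer to our question.

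**Definition 3** (Bounded Instance): *An instance is $(q,b,\beta)$-bounded if each abstract state has at most $q$ options, and each row $P_o(s,\cdot)$ has at most $b$ nonzero entries, which sum to at most $\beta$.*

We allow $b=\infty$, with $\beta/\infty=0$. The choice $\beta=\gamma$ is no restriction, and smaller $\beta$ describes longer options. Deterministic options in a deterministic MDP have $b=1$.

**Definition 4** (Condition with Gap $\rho$): *A predicate of an instance and a rational $\eta\ge0$ is a condition with gap $\rho$ if it is necessary for $L\le\eta$ and sufficient for $L\le\rho\eta$.*

For an abstract policy $\pi$, write $D_\pi=V^*-V^\pi$. Let $\Delta_\pi(s)$ and $P_\pi(s,\cdot)$ be the regret and the transition row of the option $\pi(\phi(s))$ at $s$. All proofs appear in Appendix A.

**Remark 1.** *In a $(q,b,\beta)$-bounded instance, $D_\pi=\Delta_\pi+P_\pi D_\pi$. Consequently $\varepsilon_1\le L\le\varepsilon_1/(1-\beta)$.*

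This is essentially the content of Theorems 1 and 2 of Abel et al. for the similar-$Q^*$ class. It says that "$\varepsilon_1\le\eta$" has gap $1/(1-\beta)$.

**Example.** Take a graph. Let its vertices be abstract states and let the options be colors. For each edge and each color $c$, create two twin ground states, one at each endpoint. From either twin the agent steps to the goal, unless its option is $c$, in which case it steps to the other twin. Under a proper coloring the agent wastes at most one step. Under any other coloring, there is a state from which it oscillates forever. The two losses are at most $\gamma(1-\gamma)$ and exactly $\gamma$.

With three colors, telling these cases apart is NP-hard. With two colors it is easy, although it requires global reasoning, since long even and odd cycles look alike locally. Most of our work goes into finding out how much that reasoning can gain.

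### 3.1 Main Results

**Theorem 1.** *(Main Result) Fix rationals $0<\beta\le\gamma<1$, an integer $q\ge2$, and $b\in\{1,2,\dots,\infty\}$. Put*
$$\rho^*=\begin{cases}\dfrac1{(1-\beta)(1+\beta/b)}&\text{if }q=2,\\[2ex]\dfrac1{1-\beta}&\text{if }q\ge3.\end{cases}$$
*On $(q,b,\beta)$-bounded instances, the following hold.*

*(a) In polynomial time one can compute a number $\varepsilon$ and an abstract policy $\pi$ with $\varepsilon\le L\le\|D_\pi\|_\infty\le\rho^*\varepsilon$.*

*(b) If $q\ge3$ or $b<\infty$, it is NP-hard to distinguish $L\le\beta/\rho^*$ from $L=\beta$, even in goal-based MDPs with two primitive actions.*

*(c) If $\mathrm P\ne\mathrm{NP}$, a polynomial-time condition with gap $\rho$ exists if and only if $\rho\ge\rho^*$.*

The threshold is attained, and nothing below it is achievable. For $q\ge3$ and $\beta=\gamma$, the hard instances are deterministic and have at most twelve ground states per abstract state. For $q=2$ and deterministic dynamics and options, the optimal gap is $1/(1-\gamma^2)$. This is about half the previous gap when $\gamma$ is near 1.

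The improvement for two options comes from the following quantity.

**Pairwise Regret:** Let
$$\varepsilon_2=\min_\pi\ \max_{s,s'}\ \big[\Delta_\pi(s)+P_\pi(s,s')\,\Delta_\pi(s')\big].$$
A bound on $\varepsilon_2$ prevents a costly option from handing control to another costly option. Each constraint involves at most two abstract states, so when $q=2$ we can compute $\varepsilon_2$ with 2-SAT. Theorem 1 shows that looking further than one option ahead cannot improve the worst-case gap in polynomial time, unless $\mathrm P=\mathrm{NP}$.

The oscillation in the example can be broken by randomizing, so one might suspect that the barrier is due to determinism. A *stochastic* abstract policy draws an option from a distribution $x_z$ on $\mathcal O_z$, independently at each initiation. Let $L^{\rm sto}\le L$ be the least loss of such a policy.

**Theorem 2.** *Fix rationals $0<\beta\le\gamma<1$, and allow any number of exits.*

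*(a) For $(q,\infty,\beta)$-bounded instances with arbitrary $q$, there is a polynomial-time condition for $L^{\rm sto}$ with gap $1/(1-\beta)$.*

*(b) For each $\delta>0$ there is a $q$ such that, on goal-based $(q,\infty,\beta)$-bounded instances, it is NP-hard to distinguish $L\le\beta(1-\beta)$ from $L^{\rm sto}\ge(1-\delta)\beta$.*

Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time condition for $L^{\rm sto}$ has a constant gap below $1/(1-\beta)$ for all $q$.

## 4 HIERARCHICAL ABSTRACTION

A hierarchy $H_n$ applies the construction $n$ times. Level $i$ groups the states of level $i-1$ and equips each group with options. For $i\ge2$, an option of level $i$ selects an option of level $i-1$ in each state of its group. The model of level $i$ averages the options' rewards and discounted transitions over each group, using fixed weights.

Let $\Pi_i$ be the set of deterministic policies of level $i$. For $\pi\in\Pi_i$, let $\pi^\downarrow$ be the policy it induces one level down, and $\pi^\Downarrow$ the policy it induces in the ground MDP, which is level 0. Let $V_i^\pi$ be the value of $\pi$ in the level-$i$ model, viewed as a function of the ground state. Define
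$$L(H_i)=\min_{\pi\in\Pi_i}\|V^*-V_0^{\pi^\Downarrow}\|_\infty,$$
and let $\pi_i^\diamond$ be a minimizer.

Equation 15 of Abel et al. prints a maximum over options in the definition of $V_i^\pi$, which would make it independent of $\pi$. We follow their Table 1 and their proof, where it is the value of $\pi$.

### 4.1 Hierarchy Analysis

Their two assumptions are as follows. We include in the second the bound on $L(H_1)$ with which their proof begins.

**Assumption 1.** *For $1\le i\le n$ and all $\pi\in\Pi_i$, $\ \|V_{i-1}^{\pi^\downarrow}-V_i^\pi\|_\infty\le\kappa$.*

**Assumption 2.** *We have $L(H_1)\le\ell$. For $1\le i<n$, some $\pi\in\Pi_{i+1}$ has $\|V_i^{\pi_i^\diamond}-V_i^{\pi^\downarrow}\|_\infty\le\ell$.*

Their Theorem 3 concludes that $L(H_n)\le n(\kappa+\ell)$.

**Theorem 3.** *Fix $n\ge1$, $\kappa\ge0$, $\ell>0$ and $\gamma\in(0,1)$. Over all finite MDPs and hierarchies satisfying Assumptions 1 and 2,*
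$$\sup L(H_n)=n\ell+n(n-1)\kappa .$$
*The supremum is approached with deterministic transitions, uniform weights, at most $2n$ options per abstract state, and a unique $\pi_i^\diamond$ at every level.*

The two bounds agree at $n=2$. For $n\ge3$ and $\kappa,\ell>0$ the published bound is false. At $n=3$ and $\kappa=\ell=1$, for instance, it promises 6, while the loss can be arbitrarily close to 9.

The reason is that level $i$ can misjudge a policy by $i\kappa$. It may undervalue $\pi_i^\diamond$ by that much and overvalue the replacement by as much. The best policy can change at every level, so these errors need not cancel.

Linearity returns if each level tracks the best values in the *model* below it. Let $V_0^*=V^*$, and let $V_i^*$ be the pointwise maximum of $V_i^\pi$ over $\pi\in\Pi_i$.

**Assumption 3.** *For $0\le i<n$, some $\pi\in\Pi_{i+1}$ has $\|V_i^*-V_i^{\pi^\downarrow}\|_\infty\le\ell$.*

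**Theorem 4.** *Fix $n\ge1$, $\kappa\ge0$, $\ell>0$ and $\gamma\in(0,1)$. Under Assumptions 1 and 3,*
$$L(H_n)\le n\ell+2(n-1)\kappa,$$
*and some hierarchy attains this bound.*

## 5 DISCUSSION

In the worst case, the horizon factor in the conditions of Abel et al. is the price of checking them efficiently. For deterministic abstract policies, the exception is two options with boundedly many exits, where pairwise regret gives the best possible improvement. Sharper efficient guarantees must exploit structure beyond the three parameters studied here.

For hierarchies, tracking the policy that is truly best gives a weaker guarantee than tracking the one that looks best in the current model. The latter is also the more practical target, since it needs no ground evaluation.

We leave two questions open. One is the exact threshold for stochastic abstract policies at a fixed $q$. The other is whether quadratic growth in depth persists when both $\gamma$ and the number of options per abstract state are fixed.

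---

## A Proofs

We write $[K]=\{1,\dots,K\}$ and use three published results.

1. 2-SAT can be solved in polynomial time (Aspvall et al., 1979).
2. 3-colorability is NP-hard for graphs of maximum degree four (Garey et al., 1976).
3. *Label Cover* (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $f_e:[K]\to[K]$ for each edge $e=(v,w)$. A labeling $h$ of the vertices by $[K]$ satisfies $e$ if $f_e(h(w))=h(v)$. For each $\delta_0>0$ there is a constant $K\ge2$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from those where every labeling satisfies at most a $\delta_0$ fraction of the edges.

We assume that graphs have no isolated vertices.

**Proof of Remark 1.** With $o=\pi(\phi(s))$, we have $V^\pi(s)=R_o(s)+\sum_{s'}P_o(s,s')V^\pi(s')$. Comparing with the definition of $\Delta(s,o)$ gives $D_\pi=\Delta_\pi+P_\pi D_\pi$. The rows of $P_\pi$ sum to at most $\beta<1$, so
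$$D_\pi=\sum_{t\ge0}P_\pi^t\Delta_\pi. \tag{1}$$
All terms are nonnegative. Hence $\|\Delta_\pi\|_\infty\le\|D_\pi\|_\infty\le\|\Delta_\pi\|_\infty/(1-\beta)$. Options are chosen separately in each abstract state, so $\min_\pi\|\Delta_\pi\|_\infty=\varepsilon_1$. □

**Proof of Theorem 1(a).** We compute $V^*$ by linear programming and the option models by solving linear systems. If $q\ge3$ or $b=\infty$, take $\varepsilon=\varepsilon_1$ and apply Remark 1. Otherwise $q=2$ and $b<\infty$, and we take $\varepsilon=\varepsilon_2$.

*(Computation)* Give each abstract state a Boolean variable for its choice of option, fixed if it has only one. For a threshold $t$, impose the following constraints.

- Forbid $o$ at $\phi(s)$ whenever $\Delta(s,o)>t$.
- Forbid the pair "$o$ at $\phi(s)$ and $o'$ at $\phi(s')$" whenever $P_o(s,s')>0$ and $\Delta(s,o)+P_o(s,s')\Delta(s',o')>t$.

This is a 2-SAT formula, and it is satisfiable exactly when $\varepsilon_2\le t$. The value $\varepsilon_2$ is one of the polynomially many quantities compared with $t$. Trying them all finds $\varepsilon_2$ and a minimizing policy.

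*(Necessity)* By (1), every $\pi$ has $D_\pi(s)\ge\Delta_\pi(s)+P_\pi(s,s')\Delta_\pi(s')$ for all $s,s'$. Thus $\varepsilon_2\le L$.

*(Sufficiency)* Let $\pi$ attain $\varepsilon_2$, and drop the subscript $\pi$. The sum $(P\Delta)(s)$ has at most $b$ nonzero terms. Each is at most $\varepsilon_2-\Delta(s)$, which is nonnegative. Therefore, entrywise,
$$(I+P/b)\,\Delta\le\varepsilon_2\mathbf 1. \tag{2}$$
Define $w_0=1$ and $w_t=1-w_{t-1}/b$. By induction $w_t\in[0,1]$. The recurrence gives
$$\Big(\sum_{t\ge0}w_tP^t\Big)(I+P/b)=\sum_{t\ge0}P^t .$$
The matrix $\sum_tw_tP^t$ is nonnegative, so we may apply it to both sides of (2). With (1), this gives
$$D\le\varepsilon_2\sum_{t\ge0}w_tP^t\mathbf 1\le\varepsilon_2\sum_{t\ge0}w_t\beta^t\,\mathbf 1=\frac{\varepsilon_2}{(1-\beta)(1+\beta/b)}\,\mathbf 1 .$$
The last step is the same series identity with $\beta$ in place of $P$. □

**A construction for the lower bounds.** A *trap system* consists of variables with domains of size at most $q$, and a finite set of nodes. Each node $s$ carries a literal "$z_s=c_s$". It also has a nonempty set $N(s)$ of at most $b$ successors, whose variables all differ from $z_s$. Every variable appears in some node.

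Under an assignment, a node is *active* if its literal is true. A *trap* is a nonempty set of active nodes that contains all successors of its members.

We turn a trap system into an instance. The states are the nodes and one goal. At a node $s$, the action `finish` moves to the goal, and the action `wander` moves to a uniformly random member of $N(s)$. Either action instead leaves the state unchanged with probability
$$\theta=\frac{\gamma-\beta}{\gamma(1-\beta)}\in[0,1).$$
The time $\tau$ needed to move then satisfies $\mathbb E\gamma^\tau=\gamma(1-\theta)/(1-\gamma\theta)=\beta$.

Set $\phi(s)=z_s$. Option $c$ of abstract state $z$ takes `wander` at the nodes with $c_s=c$, and `finish` at the other nodes of $z$. The goal has a single option. Abstract policies are exactly assignments. Throughout, let $u=\beta(1-\beta)$.

**Lemma 1.** *This instance is goal-based and $(q,b,\beta)$-bounded. Under any assignment, $D(s)=0$ at inactive nodes, and*
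$$D(s)=u+\frac{\beta}{|N(s)|}\sum_{s'\in N(s)}D(s')$$
*at active nodes. Moreover $\|D\|_\infty\le\beta$, with equality if there is a trap.*

*Proof.* Every move leaves the current abstract state, so each option lasts exactly one move. This gives boundedness. Reaching the goal takes at least one move, so $V^*=\beta$ at every node.

An inactive node has value $\beta$. An active node has value $\beta$ times the average of $\beta-D(s')$ over its successors. This gives the formula. All values are nonnegative, and they are zero on a trap, from which the goal is never reached. □

To *forbid* a pair of literals on distinct variables, we add two nodes that carry them and make each the only successor of the other. If both literals hold, the two nodes form a trap. Otherwise Lemma 1 gives $D\le u$ at both.

**Proof of Theorem 1(b) for $q\ge3$.** Given a graph of maximum degree four, take a variable $z_v\in[3]$ for each vertex. For each edge $vw$ and color $c$, forbid the pair $z_v=c$, $z_w=c$. A proper coloring has loss at most $u=\beta/\rho^*$. If there is none, every assignment has a trap, and $L=\beta$. Each node has one successor, and each variable appears in at most twelve nodes. □

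**Proof of Theorem 1(b) for $q=2$.** We reduce from Label Cover with $\delta_0<1/b^2$. For each vertex $v$ and each $X\subseteq[K]$, take a Boolean variable $z_{v,X}$. An assignment defines the families $\mathcal F_v=\{X:z_{v,X}=1\}$. Forbid the following pairs:

- (F1) $z_{v,X}=0$ and $z_{v,X^c}=0$;
- (F2) $z_{v,X}=1$ and $z_{v,Y}=1$, for distinct disjoint $X,Y$;
- (F3) $z_{w,X}=1$ and $z_{v,Y}=1$, for each edge $e=(v,w)$ and all $X,Y$ with $f_e(X)\cap Y=\emptyset$.

Call a family $\mathcal G$ of subsets of $[K]$ *wide* if it has three properties: any two members intersect; it contains $X$ or $X^c$ for every $X$; and all members have more than $b$ elements.

Let $X$ be an inclusion-minimal member of a wide family $\mathcal G$, and let $j\in X$. Then $X\setminus\{j\}\notin\mathcal G$, so $X^c\cup\{j\}\in\mathcal G$. Fix a minimal member $X^{(j)}$ of $\mathcal G$ contained in $X^c\cup\{j\}$. It must intersect $X$, so
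$$X\cap X^{(j)}=\{j\}. \tag{3}$$

For each vertex $v$, each wide $\mathcal G$, each minimal $X\in\mathcal G$ and each $i\in X$, add a node $(v,\mathcal G,X,i)$ with literal $z_{v,X}=1$. Its successors are the nodes
$$(v,\mathcal G,X^{(j)},j),\qquad j\text{ among the }b\text{ smallest elements of }X\setminus\{i\}.$$
There are enough elements because $|X|>b$. By (3) and $|X|\ge2$, we have $X^{(j)}\ne X$, so the successors use different variables from the node itself. Since $K$ is constant, the system has polynomial size.

*(Completeness)* Suppose $h$ satisfies every edge. Set $z_{v,X}=1$ exactly when $h(v)\in X$. No forbidden pair holds, so the nodes of (F1)–(F3) have $D\le u$.

Now consider an active node $(v,\mathcal G,X,i)$, and put $r=h(v)\in X$. By (3), its successor with index $j$ is active only if $j=r$. This has two consequences.

- If $i=r$, no successor is active, because $j\ne i$. Then $D=u$.
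- In any case at most one of the $b$ successors is active. That successor has last coordinate $r$, so its loss is $u$ by the previous point.

Lemma 1 gives $L\le u(1+\beta/b)=\beta/\rho^*$.

*(Soundness)* Suppose $L<\beta$, and take an assignment with no trap. Then no forbidden pair holds. By (F1), $\mathcal F_v$ contains $X$ or $X^c$ for every $X$. In particular it contains one of the nonempty sets $\{1\}$ and $[K]\setminus\{1\}$. By (F2), it follows that $\emptyset\notin\mathcal F_v$ and that any two members of $\mathcal F_v$ intersect.

If $\mathcal F_v$ were wide, all nodes $(v,\mathcal F_v,X,i)$ would be active and would form a trap. So each $\mathcal F_v$ has a member $X_v$ with $1\le|X_v|\le b$.

By (F3), $f_e(X_w)$ intersects $X_v$ for every edge $e=(v,w)$. Choose each label $h(v)$ independently and uniformly from $X_v$. Every edge is satisfied with probability at least $1/b^2$, so some labeling satisfies more than a $\delta_0$ fraction of the edges. Hence, if no labeling does so, $L=\beta$. □

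**Proof of Theorem 1(c).** By part (a), "$\varepsilon\le\eta$" has gap $\rho^*$, and therefore every larger gap. Suppose a polynomial-time condition has gap $\rho<\rho^*$, and evaluate it at $\eta=\beta/\rho^*$. It holds if $L\le\eta$. It fails if $L=\beta$, since $\beta>\rho\eta$. By part (b), $\mathrm P=\mathrm{NP}$. In the remaining case $q=2$ and $b=\infty$, apply this argument with a finite $b$ large enough that its threshold exceeds $\rho$. □

**Proof of Theorem 2.** For (a), the proof of Remark 1 applies after averaging $\Delta(s,o)$ and $P_o(s,\cdot)$ over $o\sim x_{\phi(s)}$. The quantity that replaces $\varepsilon_1$ is
$$\max_z\ \min_{x_z}\ \max_{s\in z}\ \sum_ox_z(o)\Delta(s,o),$$
which is computed by one linear program per abstract state.

For (b), take Label Cover with $\delta_0=\delta(1-\beta)$, and let $q=K$. Regard each edge as two directed edges. The states are a goal and the pairs $(e,c')$, where $e$ is a directed edge and $c'\in[K]$ is a label for its tail. The abstract state of $(e,c')$ is the head of $e$.

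The action `finish` moves to the goal. For $c\in[K]$, the action $\texttt{move}_c$ moves to $(e',c)$, where $e'$ is a uniformly random directed edge leaving the head of $e$. Actions stall with probability $\theta$ as before, so $V^*=\beta$ away from the goal.

Option $c$ takes `finish` at $(e,c')$ if label $c'$ at the tail and label $c$ at the head satisfy $e$. Otherwise it takes $\texttt{move}_c$. Each option lasts one move, so the instance is $(q,\infty,\beta)$-bounded.

*(Completeness)* Use a satisfying labeling as the abstract policy. From any state, either the first or the second option finishes. Hence $L\le\beta-\beta^2$.

*(Soundness)* Fix a stochastic abstract policy $x$. Let $e_1,e_2,\dots$ be the random walk on directed edges with $e_1$ uniform. The uniform distribution is stationary, so each $e_t$ is uniform. Given the walk, draw independent labels $c_0\sim x_{\mathrm{tail}(e_1)}$ and $c_t\sim x_{\mathrm{head}(e_t)}$ for $t\ge1$.

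Start the agent at $(e_1,c_0)$. Until it finishes, we may take its $t$-th option to be $c_t$, launched at $(e_t,c_{t-1})$. That option finishes only if $(c_{t-1},c_t)$ satisfies $e_t$. The probability that this pair satisfies $e_t$ equals the expected fraction of edges satisfied by a labeling drawn independently from $x$. It is therefore at most $\delta_0$.

Stalling times are independent of the walk and the labels. So the expected value of the random starting state is at most
$$\sum_{t\ge1}\beta^t\delta_0=\delta\beta .$$
Some starting state thus has loss at least $(1-\delta)\beta$. □

### A.1 Hierarchical Analysis

Applying Assumption 1 once per level gives
$$\|V_i^\pi-V_0^{\pi^\Downarrow}\|_\infty\le i\kappa\qquad\text{for all }\pi\in\Pi_i. \tag{4}$$

**A construction for the lower bounds.** Choose an integer $m\ge2$ with $2\kappa/(m-1)\le\ell$. The states are the vectors $x\in[m]^n$ and an absorbing state of reward zero. The absorbing state is its own abstract state at every level and has one option.

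Level $i$ forgets the first $i$ coordinates of $x$. We call the resulting sets of ground states *level-$i$ blocks*. All weights are uniform. Define
$$\xi(1)=1,\qquad \xi(k)=-\frac1{m-1}\ \ (k\ne1),\qquad \sigma_j(x)=\sum_{k=1}^j\xi(x_k).$$
The function $\xi$ has mean zero, and it satisfies $|\xi|\le1$ and $2\kappa\xi\ge-\ell$.

Every action $a$ leads to the absorbing state and pays
$$r_a(x)=B+\kappa\sigma_n(x)-d_a(x).$$
Here $d_a\ge0$ is specified below, and the constant $B$ makes all rewards nonnegative. One action has $d_a\equiv0$. So $V^*=B+\kappa\sigma_n$, and $d_a(x)$ is the loss of taking $a$ at $x$.

Fix nested action sets $E_1\supseteq\dots\supseteq E_n$. Each level-$i$ block has one option for each $a\in E_i$. At level 1 this option takes action $a$. At higher levels it selects option $a$ of the level below. If $\pi\in\Pi_i$ selects $a$ on a block, then $V_i^\pi$ there is the mean of $r_a$ over that block.

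Each $d_a$ below has the form $\text{constant}+2\kappa\sigma_j$ for some $j\ge0$. Therefore
$$r_a=\text{constant}+\kappa\sum_{k=1}^n\pm\,\xi(x_k).$$
Passing from level $i-1$ to level $i$ averages out only the term $\pm\kappa\xi(x_i)$. Hence Assumption 1 holds.

**Proof of Theorem 3.** *(Upper Bound)* Let $\pi\in\Pi_{i+1}$ be given by Assumption 2. Apply (4) to both $\pi_i^\diamond$ and $\pi^\downarrow$. Their ground values differ by at most $i\kappa+\ell+i\kappa$, so
$$L(H_{i+1})\le L(H_i)+\ell+2i\kappa .$$
Summing from $L(H_1)\le\ell$ gives $L(H_n)\le n\ell+n(n-1)\kappa$.

*(Lower Bound)* Fix $0<\delta<\ell/n$, and put $\lambda_j=j(\ell-\delta)+j(j-1)\kappa$. For $j\in[n]$, take two actions $a_j$ and $a_j'$ with
$$d_{a_j}=\lambda_j,\qquad d_{a_j'}=\lambda_{j-1}+\ell+2\kappa\sigma_{j-1}.$$
Let $E_i=\{a_j,a_j':j\ge i\}$.

Suppose $0\le i<j$ and $x_1=\dots=x_i=1$. Then $2\kappa\sigma_{j-1}(x)\ge-(j-1-i)\ell$. Also $\lambda_{j-1}\ge\lambda_i+(j-1-i)(\ell-\delta)$. Therefore
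$$d_{a_j'}(x)\ge\lambda_i+\ell-(j-1-i)\delta>\lambda_i. \tag{5}$$
The case $i=0$ shows that $d_{a'_j}\ge0$ everywhere, as the construction requires.

Every level-$i$ block contains a state $x$ with $x_1=\dots=x_i=1$. At that state, every action of $E_i$ other than $a_i$ loses more than $\lambda_i$:

- $a_i'$ loses $\lambda_{i-1}+\ell+2(i-1)\kappa=\lambda_i+\delta$;
- for $j>i$, $a_j$ loses $\lambda_j>\lambda_i$;
- for $j>i$, $a_j'$ loses more than $\lambda_i$ by (5).

The action $a_i$ loses exactly $\lambda_i$ everywhere. So $\pi_i^\diamond$ is unique, it selects $a_i$ in every block, and $L(H_i)=\lambda_i$. In particular $L(H_1)\le\ell$.

For $i<n$, let $\pi\in\Pi_{i+1}$ select $a'_{i+1}$ everywhere. The mean of $\sigma_i$ over a level-$i$ block is zero. Thus the mean of $d_{a'_{i+1}}$ over such a block is $\lambda_i+\ell$, and $\|V_i^{\pi_i^\diamond}-V_i^{\pi^\downarrow}\|_\infty=\ell$. So Assumption 2 holds.

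Finally, $L(H_n)=\lambda_n=n\ell+n(n-1)\kappa-n\delta$, and $\delta$ can be arbitrarily small. □

**Proof of Theorem 4.** *(Upper Bound)* Let $\pi_{i+1}$ be the policy given by Assumption 3 at level $i$. Pointwise,
$$V_{i+1}^*\ge V_{i+1}^{\pi_{i+1}}\ge V_i^{\pi_{i+1}^\downarrow}-\kappa\ge V_i^*-\ell-\kappa .$$
Hence $V_{n-1}^*\ge V^*-(n-1)(\ell+\kappa)$. Assumption 3 and (4) now give
$$V_0^{\pi_n^\Downarrow}\ge V_{n-1}^{\pi_n^\downarrow}-(n-1)\kappa\ge V_{n-1}^*-\ell-(n-1)\kappa\ge V^*-n\ell-2(n-1)\kappa .$$

*(Lower Bound)* Use the construction with actions $a_1,\dots,a_n$, where
$$d_{a_j}=j\ell\ \ (j<n),\qquad d_{a_n}=n\ell+2\kappa\sigma_{n-1}\ge\ell .$$
Let $E_i=\{a_j:j\ge i\}$. For $0\le i<n$, the mean of $d_{a_n}$ over a level-$i$ block is
$$n\ell+2\kappa\sum_{k=i+1}^{n-1}\xi(x_k)\ \ge\ (i+1)\ell,$$
with equality when $i=n-1$.

It follows that $V_i^*$ is the block mean of $V^*$ minus $i\ell$. Selecting $a_{i+1}$ everywhere gives that mean minus $(i+1)\ell$. So Assumption 3 holds. Only $a_n$ is available at level $n$, and therefore
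$$L(H_n)=\max_x d_{a_n}(x)=n\ell+2(n-1)\kappa .$$ □
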